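# Convexity of the discrepancy function and Hilbert structure of the penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic Tikhonov regularization the discrepancy is convex in the reciprocal of the regularization parameter $\eta$. This work determines which other penalties have this property for all operators and data. The fidelity is least squares. The penalty is convex, is finite exactly on a linear subspace, has a symmetric zero set and meets a mild coercivity condition. No smoothness or homogeneity is assumed. First, the discrepancy is shown to be always convex in $\eta^{-\gamma}$ if and only if the penalty is differentiable along every line and the $\gamma$th power of its absolute slope is convex. Then, for penalties varying in at least two dimensions, we prove that $\gamma\geqslant1$, and that $\gamma=1$ is possible exactly for radial functions of a Hilbert seminorm whose profile has a convex derivative vanishing at zero. For squared norms the least exponent is computed, and it can be finite only if the norm is equivalent to a Hilbert norm. Every norm on $\mathbb R^n$, $n\geqslant2$, is within a factor two of a norm whose square admits the exponent $3\sqrt n$, and this order is sharp.

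*Keywords:* discrepancy principle; Tikhonov regularization; secant method; Hilbert norm; affine curve shortening flow.

## 1. Introduction

We consider a linear inverse problem $Kx=y$, where $K$ is a bounded linear operator from a real reflexive Banach space $X$ into a Hilbert space and $y$ is the noisy data. An approximate solution $x_\eta$ is obtained by minimizing

$$J_\eta(x)=\phi(x)+\eta\psi(x),\qquad \phi(x)=\tfrac12\|Kx-y\|^2, \tag{1.1}$$

with a convex penalty $\psi$. Given a noise level $\delta$, the discrepancy principle (Morozov, 1966) selects $\eta$ from

$$\phi(x_\eta)=\delta^2. \tag{1.2}$$

Each evaluation of the left-hand side costs one minimization, so its shape as a function of $\eta$ matters in practice.

For $\psi(x)=\frac12\|Lx\|^2$, with a Hilbert norm, the discrepancy is convex in $1/\eta$. Newton and secant iterations in this variable therefore converge monotonically from over-regularizing initial guesses. Jin *et al.* (2012, Lemma 3.6) prove this classical fact to motivate a secant update in $1/\eta$, which they then apply to nonsmooth models. They note that convexity may be lost there. This raises two questions. For which penalties does their lemma hold? When it fails, can another power of $\eta$ restore it?

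The earlier work known to us either keeps the penalty quadratic or avoids this convexity. Lu *et al.* (2010) use transformations of (1.2) to obtain monotone Newton methods in Hilbert scales, and Gazzola & Sabaté Landman (2019) exploit convexity in Krylov projection methods. For general penalties, level-set methods obtain a convex equation by replacing (1.1) with constrained subproblems (van den Berg & Friedlander, 2008; Aravkin *et al.*, 2019). Li *et al.* (2024) retain (1.1) and derive local rates for the secant method from semismoothness, for gauge penalties. We have not found a converse to the convexity lemma, or a criterion for non-quadratic penalties.

In this paper we answer both questions under Assumptions 2.1 below, which cover $H^m$, $\ell^p$, total variation (TV) and elastic net penalties, but not inequality constraints. First, we reduce convexity in $\eta^{-\gamma}$, for all operators and data, to a condition on $\psi$ along lines. Second, for penalties varying in at least two dimensions, we show that the lemma holds only for radial functions of a Hilbert seminorm, and we determine the admissible profiles. The proof shows that the level curves of $\psi$ in any plane through the origin move by affine curve shortening, and then uses the classification of its ancient solutions (Chen, 2015; Ivaki, 2016). Third, for squared norms we find the least exponent $\gamma$, bound the distance to Hilbert space by $36\gamma^2$, and show that $\sqrt n$ is the worst-case order of the exponent attainable by renorming $\mathbb R^n$ within a factor two.

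Section 2 establishes the criterion on lines. Section 3 contains the classification and the results on norms. Section 4 gives the consequences for the secant method and treats some standard penalties.

## 2. Properties of discrepancy function

Throughout, the penalty is subject to the following conditions.

**Assumptions 2.1** The functional $\psi:X\to[0,\infty]$ is convex and lower semicontinuous, and

(a) its domain $V=\{\psi<\infty\}$ is a linear subspace;

(b) its zero set $Z=\{\psi=0\}$ is nonempty and $Z=-Z$;

(c) there is an injective bounded linear operator $K_0$ from $X$ into a Hilbert space such that $\|K_0x\|^2+\psi(x)$ is coercive.

Condition (b) holds if $\psi$ is even with $\psi(0)=0$, and also if $\psi$ vanishes only at the origin. Condition (c) holds if $X$ is a Hilbert space, and also if $X$ is separable and $\psi$ is coercive.

A *section* of $\psi$ is a function $f(t)=\psi(x+tv)$ with $x,v\in V$. Let $V_0$ be the subspace $\{v:\mathbb Rv\subset Z\}$. The inequalities

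$$2\psi(x+tv)\leqslant\psi(2x)+\psi(2tv),\qquad 2\psi(tv)\leqslant\psi(x+2tv)+\psi(-x)$$

and (b) show that $f$ is constant if $v\in V_0$, and that $f(t)\to\infty$ as $|t|\to\infty$ otherwise. We call $\dim V/V_0$ the *rank* of $\psi$.

A *problem* is a pair $(K,y)$ for which $J_\eta$ has a minimizer for every $\eta>0$. With $\alpha=1/\eta$ we write

$$W(\alpha)=\min_x\{\alpha\phi(x)+\psi(x)\},\qquad d(\alpha)=\phi(x_{1/\alpha}).$$

The next lemma is standard; cf. Jin *et al.* (2012, Theorem 3.3). It also applies when $x$ is restricted to a line in $V$.

**Lemma 2.2** The function $d$ is single-valued, continuous and nonincreasing. The function $W$ is concave, and $W'=d$.

*Proof.* Let $x_i$ be a minimizer for $\alpha_i$, $i=1,2$. Since $\phi$ is quadratic and $\psi$ is convex,

$$\alpha_1\phi(x_2)+\psi(x_2)\geqslant W(\alpha_1)+\tfrac{\alpha_1}2\|Kx_1-Kx_2\|^2.$$

Adding the inequality with the indices exchanged gives

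$$(\alpha_1-\alpha_2)(\phi(x_2)-\phi(x_1))\geqslant\tfrac12(\alpha_1+\alpha_2)\|Kx_1-Kx_2\|^2.$$

Hence $d$ is single-valued and monotone. It is thus locally bounded, and the same inequality gives continuity. The remaining claims follow from $W(\alpha_2)\leqslant W(\alpha_1)+(\alpha_2-\alpha_1)d(\alpha_1)$. □

We say that $\gamma>0$ is a *convexifying exponent* for $\psi$ if

$$d_\gamma(\beta):=d(\beta^{1/\gamma}),\qquad\beta=\eta^{-\gamma},$$

is convex on $(0,\infty)$ for every problem. Since $d$ is nonincreasing and continuous, any larger exponent is then convexifying, and so is any positive limit of convexifying exponents. We denote their infimum by $\gamma(\psi)$, with $\gamma(\psi)=\infty$ if there is none.

The following criterion eliminates the operator and the data.

**Theorem 2.3** An exponent $\gamma>0$ is convexifying for $\psi$ if and only if every section $f$ is differentiable and $|f'|^\gamma$ is convex.

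*Proof. Sufficiency.* We first restrict a problem to a line $x+tv$ in $V$ with $Kv\neq0$, and denote the resulting functions by $\tilde W$ and $\tilde d$. On the line, $\phi=\frac k2(t-b)^2+\text{const}$ with $k>0$. If $f'(b)=0$, then $\tilde d$ is constant. Otherwise we may assume $f'(b)>0$. Let $a<b$ be the largest minimizer of $f$. The minimizer $t\in(a,b)$ of the restricted problem is determined by $\alpha k(b-t)=f'(t)$, that is, by

$$\beta=f'(t)^\gamma\,\bigl(k(b-t)\bigr)^{-\gamma}.$$

The right-hand side is a product of positive increasing convex functions, so it is increasing and convex. Hence $t$ is concave in $\beta$, and $\tilde d_\gamma$ is convex.

Now suppose that $d_\gamma$ is not convex for some problem. By continuity, there is an interval $(\beta_1,\beta_2)$ on which it lies strictly above its chord. Let $x_i$ be a minimizer for $\alpha_i=\beta_i^{1/\gamma}$. Monotonicity forces $d(\alpha_1)\neq d(\alpha_2)$, so $Kx_1\neq Kx_2$. Restrict the problem to the line through $x_1$ and $x_2$. Then $\tilde W=W$ and $\tilde d=d$ at both $\alpha_1$ and $\alpha_2$, and Lemma 2.2 gives

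$$\int_{\alpha_1}^{\alpha_2}\tilde d\,\mathrm d\alpha=\int_{\alpha_1}^{\alpha_2}d\,\mathrm d\alpha.$$

But the convex function $\tilde d_\gamma$ lies on or below the chord, so $\tilde d<d$ on $(\alpha_1,\alpha_2)$. This is a contradiction.

*Necessity.* Let $f(t)=\psi(x+tv)$ be nonconstant, with $x$ chosen so that $0$ is its largest minimizer. Scale $K_0$ so that $\|K_0v\|=1$, and let $P$ be the orthogonal projection onto $\mathbb RK_0v$. For $b>0$ and large $j$ set

$$K_j=b^{-1/2}PK_0+j(I-P)K_0,\qquad y_j=K_j(x+bv).$$

By Assumption 2.1(c), the functionals $\alpha\phi_j+\psi$ are coercive, uniformly in $j$. Thus $(K_j,y_j)$ is a problem. On the line we have $\phi_j=(t-b)^2/(2b)$, so

$$W_j(\alpha)\leqslant\tilde W(\alpha):=\min_t\Bigl\{\frac\alpha{2b}(t-b)^2+f(t)\Bigr\}.$$

For fixed $\alpha$ the minimizers $z_j$ are bounded, and $(I-P)K_0(z_j-x)\to0$. Since $K_0$ is injective, their weak cluster points lie on the line. Weak lower semicontinuity now gives $W_j\to\tilde W$. These functions are concave and differentiable, so their derivatives converge pointwise. Hence $\tilde d_\gamma$ is convex.

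The minimizer $t_\alpha$ defining $\tilde W$ lies in $[0,b)$. It is continuous and nondecreasing in $\alpha$, with limits $0$ and $b$. The function $\tilde d_\gamma$ is convex and nonincreasing and does not attain its infimum, so it is strictly decreasing. Thus $\alpha\mapsto t_\alpha$ is a bijection onto $(0,b)$. On the other hand,

$$t_\alpha=t\iff\alpha(1-t/b)\in\partial f(t).$$

It follows that $f$ is differentiable on $(0,b)$ and has right derivative zero at $0$.

Put $u=t-t^2/(2b)$. At $t=t_\alpha$ we have $u=b/2-\tilde d$, which is concave and increasing in $\beta$. Its inverse

$$\beta=\bigl(f'(t)/(1-t/b)\bigr)^\gamma$$

is therefore convex in $u\in(0,b/2)$. As $b\to\infty$ with $u$ fixed, $t\to u$, and so $(f')^\gamma$ is convex on $(0,\infty)$. The same argument with $-v$ applies to the left of the smallest minimizer, and $f'=0$ between the two. Hence $|f'|^\gamma$ is convex on $\mathbb R$. □

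**Remark 2.4** Suppose only that $\Theta(d)$ is convex in $h(\alpha)$ for every problem, where $\Theta:[0,\infty)\to\mathbb R$ and $h:(0,\infty)\to\mathbb R$ are fixed continuous strictly increasing functions. The proof above still shows that $t_\alpha$ is strictly increasing, and hence that every section is differentiable. Thus one kink in one section rules out every such change of variables.

## 3. Convexifying exponents

### 3.1 *Exponent one*

We shall use the following theorem of Chen (2015) and Ivaki (2016). Let $h(\theta,\tau)$ be the support functions of a smooth family of closed plane curves with positive curvature, defined for $-\infty<\tau<T$. If they solve the affine curve shortening flow

$$h_\tau=-(h_{\theta\theta}+h)^{-1/3}, \tag{3.1}$$

then the curves are concentric homothetic ellipses.

For a smooth function, it is known that the level sets move by the affine normal flow when the quantity $U$ below is constant on each of them; see Fox (2017). We have to derive this constancy from Theorem 2.3, and to do so without smoothness.

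**Lemma 3.1** Let $\psi:\mathbb R^2\to[0,\infty)$ be convex and coercive, with $\psi(0)=0$. Suppose that every section $f$ is differentiable and $|f'|$ is convex. Then the curves $\Gamma_s=\{\psi=s\}$, $s>0$, are concentric homothetic ellipses.

*Proof. Step 1: the gradient is locally Lipschitz.* A convex function that is differentiable along all lines is $C^1$. For $x$ in a bounded set and unit vectors $v$, the convex functions $|f'|$ are uniformly bounded on $[-2,2]$. They are therefore uniformly Lipschitz on $[-1,1]$, and so are the monotone functions $f'$. Thus $0\leqslant\partial_v^2\psi\leqslant C$ locally, and $D^2\psi\in L^\infty_{\rm loc}$.

*Step 2: a conservation law.* On $\Omega=\{\psi>0\}$ we have $\nabla\psi\neq0$. Let $R$ be the rotation through $\pi/2$, and put

$$w=R\nabla\psi,\qquad U=D^2\psi[w,w].$$

We claim that $\operatorname{div}(Uw)=0$ in $\Omega$ in the sense of distributions.

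Let $\psi_\varepsilon=\rho_\varepsilon*\psi$, where $\rho_\varepsilon\geqslant0$ is a mollifier supported in the disc of radius $\varepsilon$. Define $w_\varepsilon$ and $U_\varepsilon$ from $\psi_\varepsilon$, and let $T_\varepsilon[v]=\partial_v^3\psi_\varepsilon$. With $H=D^2\psi_\varepsilon$, and since $\operatorname{div}w_\varepsilon=0$,

$$\operatorname{div}(U_\varepsilon w_\varepsilon)=T_\varepsilon[w_\varepsilon]+2\langle Hw_\varepsilon,RHw_\varepsilon\rangle=T_\varepsilon[w_\varepsilon]. \tag{3.2}$$

If $\partial_v\psi>0$ on the closed disc $\bar B_\varepsilon(x)$, then near $x$ we have $\partial_v\psi_\varepsilon=\rho_\varepsilon*|\partial_v\psi|$, which is convex in the direction $v$. Hence

$$\partial_v\psi>0\ \text{ on }\bar B_\varepsilon(x)\quad\Longrightarrow\quad T_\varepsilon(x)[v]\geqslant0. \tag{3.3}$$

Around any point of $\Omega$, choose a small disc $B$ and pairwise nonparallel vectors $e_1,\dots,e_4$ with $\partial_{e_i}\psi\geqslant c_0>0$ near $\bar B$. A binary cubic form is determined by its values at these four vectors. So (3.3) gives $\|T_\varepsilon\|\leqslant C\sum_iT_\varepsilon[e_i]$ on $B$ for small $\varepsilon$. Integrating against a cutoff function, and moving the three derivatives onto it, shows that $T_\varepsilon$ is bounded in $L^1_{\rm loc}(B)$.

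For $x\in B$ and $x'\in\bar B_\varepsilon(x)$, Step 1 yields

$$|\nabla\psi(x')\cdot w_\varepsilon(x)|=|(\nabla\psi(x')-\nabla\psi_\varepsilon(x))\cdot w_\varepsilon(x)|\leqslant C\varepsilon.$$

Thus (3.3) applies to both vectors $\pm w_\varepsilon(x)+C'\varepsilon e_1$ if $C'$ is large enough. Since $T_\varepsilon[v]$ is odd in $v$, this gives $|T_\varepsilon[w_\varepsilon]|\leqslant C''\varepsilon\|T_\varepsilon\|$. The right-hand side of (3.2) therefore tends to zero in $L^1_{\rm loc}(B)$. As $U_\varepsilon w_\varepsilon\to Uw$ in $L^1_{\rm loc}$, the claim follows.

*Step 3: the curvature of the level curves.* Let $\vartheta$ be the polar angle. Since $x\cdot\nabla\psi(x)\geqslant\psi(x)$, the map $x\mapsto(s,\vartheta)=(\psi(x),\vartheta(x))$ is a $C^1$ diffeomorphism of $\Omega$ onto $(0,\infty)\times\mathbb S^1$. Its Jacobian is $w\cdot\nabla\vartheta$. For $\chi\in C_c^1(\Omega)$, Step 2 gives

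$$0=\int Uw\cdot\nabla\chi\,\mathrm dx=\iint U\chi_\vartheta\,\mathrm ds\,\mathrm d\vartheta.$$

Hence $U=c(\psi)$ almost everywhere, for some function $c$. By the theorems of Rademacher and Fubini, for almost every $s$ the $C^{1,1}$ curve $\Gamma_s$ has curvature $c(s)|\nabla\psi|^{-3}$ almost everywhere. The total curvature is $2\pi$, so $c$ is locally bounded above and away from zero. The support function $h(\theta,s)$ of $\Gamma_s$ thus satisfies, for almost every $s$,

$$h_{\theta\theta}+h=m^3/c(s). \tag{3.4}$$

Here $m(\theta,s)$ is the value of $|\nabla\psi|$ at the point of $\Gamma_s$ with outer normal $\nu=(\cos\theta,\sin\theta)$.

*Step 4: the flow.* Convexity of $\psi$ makes $h$ concave in $s$. Hence $h$ is locally Lipschitz in $s$, uniformly in $\theta$, and the local bound on $h_{\theta\theta}$ from (3.4) extends to every $s$. By interpolation, $h_\theta$ is locally Hölder continuous in $(\theta,s)$. The point with normal $\nu$ is $h\nu+h_\theta R\nu$, so $m$ is defined everywhere and is locally Hölder continuous.

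Integrating (3.4) gives $c=\int m^3\mathrm d\theta\big/\int h\,\mathrm d\theta$. We use this formula to define $c$ for every $s$. Then $c$ is positive and locally Hölder continuous, and (3.4) holds everywhere by continuity.

The gradient inequality for $\psi$ gives $h(\theta,s')\leqslant h(\theta,s)+(s'-s)/m(\theta,s)$. Since $m$ is continuous, $h_s=1/m$. In the variable

$$\tau=-\int_1^sc(s')^{-1/3}\,\mathrm ds',$$

equation (3.4) becomes (3.1). This equation is parabolic, $h_{\theta\theta}+h>0$, and $h_\tau$ and $h_{\theta\theta}$ are locally Hölder continuous. Interior Schauder estimates for difference quotients therefore show that $h$ is smooth in $(\theta,\tau)$ (Lieberman, 1996).

Finally, at a minimum point of $h(\cdot,\tau)$ we have $h_{\theta\theta}\geqslant0$, so $|h_\tau|\leqslant h^{-1/3}$. Thus $\min_\theta h$ grows at a bounded rate as $\tau$ decreases from $0$. Since $\psi$ is finite, $\min_\theta h\to\infty$ as $s\to\infty$. Hence $\tau\to-\infty$, and the theorem of Chen and Ivaki applies. □

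We can now classify the penalties whose discrepancy is always convex in $1/\eta$. A Hilbert seminorm is the square root of a positive semidefinite quadratic form.

**Theorem 3.2** Let $\psi$ satisfy Assumptions 2.1 and have rank at least two. Then $\gamma(\psi)\geqslant1$. Equality holds if and only if

$$\psi(x)=g(|x|_H)\quad\text{for all }x\in V, \tag{3.5}$$

where $|\cdot|_H$ is a Hilbert seminorm on $V$, $g\in C^1[0,\infty)$, $g(0)=g'(0)=0$, and $g'$ is nonnegative and convex.

*Proof.* Suppose that the exponent $1$ is convexifying, and regard $\psi$ as a function on $V/V_0$. On each two-dimensional subspace it is coercive, so Theorem 2.3 and Lemma 3.1 apply. The sets $\{\psi\leqslant s\}$ in this plane are concentric homothetic elliptic discs. Their intersection over $s>0$ is symmetric about their centre. By Assumption 2.1(b) it is also symmetric about $0$, so the centre is $0$.

Any two vectors lie in such a plane. Hence the gauge $|\cdot|_H$ of $\{\psi\leqslant1\}$ obeys the parallelogram law, and $\psi$ takes equal values at vectors of equal gauge. This proves (3.5). The properties of $g$ follow from Theorem 2.3 applied to the section $g(|t|)$.

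Conversely, assume (3.5). After an affine change of $t$, each nonconstant section has the form $f(t)=g(r)$ with $r=(a^2+t^2)^{1/2}$. The assumptions on $g$ give $g'(r)=\int_{[0,\infty)}(r-\rho)_+\,\mathrm d\lambda(\rho)$ for a nonnegative measure $\lambda$. Thus, for $t>0$,

$$f'(t)=\int_{[0,\infty)}\Bigl(t-\rho\,\frac tr\Bigr)_+\mathrm d\lambda(\rho).$$

Since $t/r$ is concave for $t>0$, the function $f'$ is convex there. It is also continuous, nondecreasing and odd on $\mathbb R$, so $|f'|$ is convex. By Theorem 2.3, the exponent $1$ is convexifying.

If some $\gamma<1$ were convexifying, then so would be $1$, and (3.5) would hold. As the rank is at least two, there is a section with $a>0$ and $g'(a)>0$. For it, $f'(t)\sim tg'(a)/a$ as $t\to0$, so $|f'|^\gamma$ is not convex. □

### 3.2 *Squared norms*

In this subsection $\psi=\frac12N^2$, where $N$ is a norm on $V$ and $\dim V\geqslant2$. Squaring does not change the problem of minimizing $N(x)$ subject to $\phi(x)\leqslant\delta^2$. Seminorms are covered by passing to $V/V_0$.

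The next result expresses the exponent through the unit circles of the planes in $V$. Its condition does not depend on how the determinant in each plane is normalized.

**Theorem 3.3** Let $\gamma\geqslant1$ and $\Lambda=\frac8{3\sqrt3}(\gamma-1)$. Then $\gamma$ is convexifying for $\frac12N^2$ if and only if, in every two-dimensional subspace of $V$, the unit circle has a $C^2$ parametrization $z(\sigma)$ with

$$\det(z,\dot z)=1,\qquad\ddot z=-\omega^{-2}z, \tag{3.6}$$

where $\omega$ is positive and $\Lambda$-Lipschitz.

*Proof.* Sections through the origin satisfy the condition of Theorem 2.3. Under either hypothesis, the unit circle of a given plane is $C^1$, and we parametrize it with $\det(z,\dot z)=1$. Write a line of this plane that misses the origin as $x+tv$ with $\det(x,v)=1$. Put

$$\varrho=N(x+tv),\qquad x+tv=\varrho z(\sigma),\qquad\mu=f'(t).$$

Then $\mathrm dt=\varrho^2\mathrm d\sigma$. With dots denoting derivatives in $\sigma$, we have $\dot\varrho=\mu\varrho$ and $\dot z=\varrho v-\mu z$. Thus $\dot z$ is locally Lipschitz exactly where $\mu$ is. In that case

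$$\ddot z=-\Delta z,\qquad\dot\mu=\mu^2+\Delta,\qquad f''=(\mu^2+\Delta)\varrho^{-2}, \tag{3.7}$$

where $\Delta(\sigma)=\det(\dot z,\ddot z)$ does not depend on the line. On an interval where $\mu\neq0$, convexity of $|f'|^\gamma$ means that

$$G=\mu|\mu|^{\gamma-2}(\mu^2+\Delta)\varrho^{-2}$$

is nondecreasing. By (3.7),

$$\dot G=|\mu|^{\gamma-2}\varrho^{-2}\bigl[\mu\dot\Delta+(\gamma-1)(\mu^2+\Delta)^2\bigr] \tag{3.8}$$

in the sense of distributions.

Suppose that $\gamma$ is convexifying. Then $\mu$ is locally Lipschitz where it is nonzero. For any $\sigma_0$ and $\mu_0$, the line through $z(\sigma_0)$ with direction $\dot z(\sigma_0)+\mu_0z(\sigma_0)$ has $\mu(\sigma_0)=\mu_0$. Taking $\mu_0=\pm1$ shows first that $\Delta$ is bounded near $\sigma_0$, and then, by (3.8), that $\dot\Delta$ is bounded on both sides. Hence $\Delta$ is Lipschitz. Taking $\mu_0=0$ in (3.7) shows that $\Delta\geqslant0$.

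At a point where $\Delta$ is differentiable we may use every $\mu_0\neq0$ in (3.8). This gives

$$|\dot\Delta|\leqslant(\gamma-1)\inf_{\mu>0}\frac{(\mu^2+\Delta)^2}\mu=2\Lambda\Delta^{3/2}. \tag{3.9}$$

The curve is closed, so $\Delta\not\equiv0$, and Gronwall's inequality gives $\Delta>0$ everywhere. Thus $\omega=\Delta^{-1/2}$ is $\Lambda$-Lipschitz.

Conversely, the condition on $\omega$ gives (3.9), and hence $\dot G\geqslant0$ for every line. Then $|f'|^\gamma$ is convex on each side of its only zero, and hence on $\mathbb R$. □

Suppose that $N$ is $C^3$ on $\mathbb R^n\setminus\{0\}$ and its unit sphere has positive curvature. Since $\Delta=\varrho^3\varrho''$, with primes denoting derivatives in $t$, the theorem becomes

$$\gamma(\tfrac12N^2)=1+\frac{3\sqrt3}{16}\sup\frac{|\varrho'''(0)|}{\varrho''(0)^{3/2}},\qquad\varrho(t)=N(x+tv). \tag{3.10}$$

The supremum is over $N(x)=1$ and $v\neq0$ with $\varrho'(0)=0$. Up to normalization, it is the norm of the Cartan tensor of Finsler geometry (Bao *et al.*, 2000).

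Theorem 3.2 shows that the exponent $1$ forces a Hilbert norm. Any finite exponent forces a norm equivalent to one, with a constant independent of the dimension.

**Theorem 3.4** Let $\gamma$ be convexifying for $\frac12N^2$. Then, for all $x_1,\dots,x_k\in V$ and independent uniform random signs,

$$(6\gamma)^{-2}\sum_iN(x_i)^2\leqslant\mathbb E\,N\Bigl(\sum_i\pm x_i\Bigr)^2\leqslant(6\gamma)^2\sum_iN(x_i)^2. \tag{3.11}$$

Consequently, there is a Hilbert norm on $V$ with $|x|_H\leqslant N(x)\leqslant36\gamma^2|x|_H$.

*Proof.* By Theorem 3.2, $\gamma\geqslant1$. Fix a plane in $V$. By John's theorem it has Euclidean coordinates in which $|x|\leqslant N(x)\leqslant\sqrt2|x|$. Its unit ball has area $A\in[\pi/2,\pi]$, and the polar body has area $A^\circ\in[\pi,2\pi]$.

By symmetry, $\omega$ in (3.6) has period $A$. The curve $\dot z=R\nabla N(z)$ is the rotated boundary of the polar body, and $\det(\dot z,\ddot z)=\omega^{-2}$. Hence

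$$\int_0^A\omega^{-2}\,\mathrm d\sigma=A^\circ,\qquad N(\dot z)\leqslant2.$$

It follows that $\omega\in[\frac12,1]$ at some point. We have $|\dot\omega|\leqslant\Lambda$, $|(\omega^{-1})^{\boldsymbol\cdot}|\leqslant\Lambda\omega^{-2}$ and $\pi\Lambda\leqslant5(\gamma-1)$. Periodicity therefore gives

$$\omega\leqslant1+\tfrac12\Lambda A\leqslant\tfrac52\gamma,\qquad\omega^{-1}\leqslant2+\tfrac12\Lambda A^\circ\leqslant5\gamma.$$

Write a vector of the plane as $v=\lambda_1z+\lambda_2\dot z$. Then $\lambda_1=\nabla N(z)\cdot v$ and $\lambda_2=\det(z,v)$. Thus $|\lambda_i|\leqslant N(v)$ and $N(v)^2\leqslant5(\lambda_1^2+\lambda_2^2)$. By (3.7) and homogeneity, the second derivative of $\psi$ in the direction $v$, on the ray through $z$, is $\lambda_1^2+\omega^{-2}\lambda_2^2$. Every section therefore satisfies

$$(6\gamma)^{-2}N(v)^2\leqslant f''\leqslant(6\gamma)^2N(v)^2.$$

Integrating against $1-|t|$ over $[-1,1]$ gives the same bounds for $\frac12[N(x+v)^2+N(x-v)^2]-N(x)^2$. Induction on $k$ yields (3.11).

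Thus the type 2 and cotype 2 constants of $N$ are at most $6\gamma$. By the theorem of Kwapień (1972), the Banach–Mazur distance of the completion of $V$ to a Hilbert space is at most the product of these constants; see Albiac & Kalton (2006, Theorem 7.4.1). □

In finite dimensions, a bounded change of the norm always restores convexity. The next theorem gives the exponent that this requires. The construction uses the entropic barrier of Bubeck & Eldan (2015). A related link between barriers and the cubic form of their level surfaces appears, for cones, in Hildebrand (2014).

**Theorem 3.5** For every norm $N_0$ on $\mathbb R^n$, $n\geqslant2$, there is a norm $N$ with

$$\tfrac12N_0\leqslant N\leqslant N_0,\qquad\gamma(\tfrac12N^2)\leqslant3\sqrt n.$$

If $N_0$ is the $\ell^1$ or $\ell^\infty$ norm, then every norm $N$ with $\frac12N_0\leqslant N\leqslant N_0$ has $\gamma(\frac12N^2)\geqslant\sqrt n/12$.

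*Proof.* The lower bound follows from (3.11) applied to the coordinate vectors.

For the upper bound, let $Q$ be the unit ball of the dual norm of $N_0$, and put

$$\Phi(x)=\log\Bigl(\frac1{|Q|}\int_Qe^{x\cdot\xi}\,\mathrm d\xi\Bigr).$$

This function is smooth and even, with $\Phi(0)=0$, $\nabla\Phi\in Q$ and $D^2\Phi$ positive definite. By Bubeck & Eldan (2015, Lemmas 1 and 2) and Chewi (2023), respectively,

$$|D^3\Phi[v,v,v]|\leqslant2\,D^2\Phi[v,v]^{3/2},\qquad D^2\Phi(x)[x,x]\leqslant n. \tag{3.12}$$

Choose $\xi_0\in Q$ with $x\cdot\xi_0=N_0(x)$. Restricting the integral to $\frac34\xi_0+\frac14Q$ and using Jensen's inequality gives the lower bound in

$$\tfrac34N_0(x)-n\log4\leqslant\Phi(x)\leqslant N_0(x).$$

Hence $3n\leqslant N_0\leqslant6n$ on the surface $S=\{\Phi=3n\}$. The norm $N$ that equals $3n$ on $S$ thus satisfies $\frac12N_0\leqslant N\leqslant N_0$.

Scaling does not change the exponent, so we apply (3.10) to $N/(3n)$. Let $x\in S$, let $v\neq0$ be tangent to $S$ at $x$, and put $b=\nabla\Phi(x)\cdot x$. Then $3n=\Phi(x)\leqslant b\leqslant N_0(x)\leqslant6n$. Expanding the identity $\Phi((x+tv)/\varrho(t))=3n$ to third order at $t=0$ gives

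$$b\varrho''=D^2\Phi[v,v],\qquad b\varrho'''=D^3\Phi[v,v,v]-3\varrho''D^2\Phi[x,v].$$

In particular $\varrho''>0$. By (3.12) and the Cauchy–Schwarz inequality,

$$\frac{|\varrho'''|}{(\varrho'')^{3/2}}\leqslant2\sqrt b+3\sqrt{n/b}\leqslant2\sqrt{6n}+\sqrt3.$$

Formula (3.10) now yields $\gamma(\frac12N^2)\leqslant\frac{25}{16}+\frac{9\sqrt2}8\sqrt n\leqslant3\sqrt n$. □

## 4. Secant method, examples and discussions

### 4.1 *Secant method*

Write $S(a,b)=(d_\gamma(b)-d_\gamma(a))/(b-a)$. The secant method for (1.2) in the variable $\beta=\eta^{-\gamma}$ is

$$\beta_{k+1}=\beta_k-\frac{d_\gamma(\beta_k)-\delta^2}{S(\beta_{k-1},\beta_k)}. \tag{4.1}$$

For $\gamma=1$, this is the update that Algorithm 2 of Jin *et al.* (2012) applies to an over-regularizing iterate. We consider starting values with

$$0<\beta_0<\beta_1,\qquad d_\gamma(\beta_1)>\delta^2>\inf d. \tag{4.2}$$

The convergence statement below is the standard one for a convex equation; cf. Aravkin *et al.* (2019). The converse shows that convexity is exactly what monotonicity requires.

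**Lemma 4.1** If $\gamma$ is convexifying and (4.2) holds, then the iterates (4.1) increase to the unique solution of (1.2), in finitely many steps or Q-superlinearly. If $\gamma$ is not convexifying, there are a problem, a noise level and starting values satisfying (4.2) for which the first step is undefined or gives $d_\gamma(\beta_2)<\delta^2$.

*Proof.* A convex $d_\gamma$ is strictly decreasing wherever it exceeds its infimum. So there is a unique root $\beta^*>\beta_1$, and the left derivative $S^*$ there is negative. For $\beta_{k-1}<\beta_k<\beta^*$ we have

$$\beta^*-\beta_{k+1}=(\beta^*-\beta_k)\Bigl(1-\frac{S(\beta_k,\beta^*)}{S(\beta_{k-1},\beta_k)}\Bigr).$$

By convexity and induction, the quotient lies in $[S^*/S(\beta_0,\beta_1),1]$. This gives monotone convergence. If the sequence is infinite, both slopes tend to $S^*$, and the convergence is superlinear.

If $d_\gamma$ is not convex, there are $\beta_0<\beta_1<\bar\beta$ with $S(\beta_1,\bar\beta)<S(\beta_0,\beta_1)\leqslant0$. Take $\delta^2$ slightly above $d_\gamma(\bar\beta)$. Then (4.2) holds, and either $S(\beta_0,\beta_1)=0$ or $\beta_2>\bar\beta$. □

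Thus, among penalties of rank at least two, the update in $1/\eta$ is always defined and never overshoots precisely for those of the form (3.5). An overshoot need not cause divergence, so this is consistent with the good numerical behaviour reported by Jin *et al.* (2012).

### 4.2 *Example 1: $\ell^1$, TV and elastic net*

For these penalties, the section $t\mapsto\psi(tv)$ has a kink at $0$ whenever $v\in V\setminus V_0$. By Remark 2.4, no fixed continuous increasing changes of the two variables make the discrepancy convex for all problems. This covers the three least-squares models tested by Jin *et al.* (2012).

Replacing the penalty by the square of an equivalent norm does restore convexity in finite dimensions. However, the one-dimensional discrete TV seminorm on $n+1$ nodes is isometric, modulo constants, to the $\ell^1$ norm on $\mathbb R^n$. By Theorem 3.5, the best exponent among its renormings within a factor two has order $\sqrt n$. It therefore grows under mesh refinement.

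### 4.3 *Example 2: $\ell^p$ penalties*

Where a section is $C^3$ with $f''>0$ and $f'\neq0$, convexity of $|f'|^\gamma$ amounts to

$$\gamma\geqslant1-f'f'''/(f'')^2. \tag{4.3}$$

Let $\psi(x)=\frac1p\sum_i|x_i|^p$ on $\mathbb R^n$, with $n\geqslant2$, $1<p<\infty$ and $p\neq2$. In the first two coordinates take $x=(1,s)$ and $v=(1,\pm s^{1-p/2})$. At $t=0$,

$$f'=1\pm s^{p/2},\qquad f''=2(p-1),\qquad f'''=(p-1)(p-2)(1\pm s^{-p/2}).$$

For one choice of sign, the right-hand side of (4.3) tends to infinity as $s\to0^+$. Hence $\gamma(\psi)=\infty$, however close $p$ is to $2$.

### 4.4 *Example 3: powers of a Hilbert norm*

Let $\psi(x)=\frac1p\|x\|^p$ on a Hilbert space of dimension at least two. For $p\geqslant2$, Theorem 3.2 gives $\gamma(\psi)=1$.

For $1<p<2$, the sections through the origin require $\gamma\geqslant1/(p-1)$. All other nonconstant sections are affine reparametrizations of multiples of $(1+t^2)^{p/2}$. With $u=(p-1)t^2$, they satisfy

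$$-\frac{f'f'''}{(f'')^2}=\frac{2-p}{p-1}\,\frac{u(3+u)}{(1+u)^2}.$$

The last factor has maximum $9/8$, attained at $u=3$. Therefore

$$\gamma(\psi)=1+\frac{9(2-p)}{8(p-1)}.$$

For instance, when $p=3/2$, the secant method in $\eta^{-17/8}$ is monotone for every problem, and no smaller exponent has this property.

## 5. Concluding remarks

For least-squares fidelity and penalties satisfying Assumptions 2.1, we have characterized when the discrepancy is convex in a power of the regularization parameter for all operators and data. In rank at least two, convexity in $1/\eta$ forces the penalty to be a function of a Hilbert seminorm. For squared norms, convexity in any negative power of $\eta$ forces equivalence to a Hilbert norm. These statements concern all problems at once, and a particular operator and data set may behave better. Inequality constraints and other fidelities have not been treated. It would also be useful to find norms with the exponent of Theorem 3.5 for which (1.1) can be minimized cheaply.
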